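# WHICH PROBLEM DOES AN INTERIOR-POINT FILTER SOLVE? SADDLE POINTS AND THE EXPONENT OF THE CENTRAL NEIGHBORHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point filter method of Silva, Ulbrich, Ulbrich, and Vicente measures optimality by $f+c\mu$, where $\mu$ is the average complementarity, and keeps its iterates in a neighborhood on which $\|\nabla_x\ell\|^p\le M\mu$. Where the first filter entry vanishes, the method therefore works on an auxiliary minimization problem. We ask whether this problem has the same local minimizers as the nonlinear program. Under the Mangasarian–Fromovitz condition, the answer changes at $p=2$.

For $p=1$ and analytic data, every KKT point is a local minimizer of the auxiliary problem, for all $c$ and $M$. For $p<2$ the same holds at all KKT points of quadratic programs and at all regular KKT points. For $p\ge2$ and large $M$, the two problems have the same local minimizers on any given compact level set. For $p=2$, linear constraints, and curvature at least $-L$, we find the sharp threshold for $M$, which is $16c(n+c)L/(8c-n)$ when $c\ge n/2$. We also give a monotone primal-dual iteration without Hessians that stays in a neighborhood with $p=2$. Under a compactness assumption, from nearly feasible starting points, it almost always avoids strict saddles that satisfy linear independence and strict complementarity.

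**Key words.** interior-point methods, filter, central neighborhood, saddle points, method of centers

## 1. Introduction.

A filter method [5] compares points by two numbers, one to be driven to zero and one to be minimized. In SQP filter methods these are the constraint violation and the objective, and minimizing the second where the first vanishes is the original problem.

The interior-point filter method of [19] uses other entries, and it confines the iterates to a central neighborhood of the type studied in [3]. Its optimality entry is a first-order residual, which takes the same value at all KKT points. To favor minimizers, Silva, Ulbrich, Ulbrich, and Vicente [18] replaced it by $f+c\mu$ or by a Lagrangian variant. In the same paper, in order to admit inexact Hessians, they introduced an exponent $p\in[1,2]$ into the neighborhood. Their solver uses $p=1$.

The two modifications were made for unrelated reasons. We show that the second decides whether the first achieves its purpose. Let us call the minimization of $f+c\mu$ over the feasible, perfectly centered points of the neighborhood the *filter problem*. Assuming the Mangasarian–Fromovitz condition, we prove the following.

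- For $p<2$, every regular KKT point and every KKT point of a quadratic program is a local minimizer of the filter problem. For $p=1$ this holds at every KKT point of an analytic program. At such a point, if some bound has a positive multiplier, no other nondecreasing function of $f$ and $\mu$ does better.
- For $p\ge2$ and large $M$, the filter problem has exactly the local minimizers of the nonlinear program on a given compact level set. For $p=2$, the strictly feasible parts of the sublevel sets of the two problems are also homotopy equivalent.
- For $p=2$, linear constraints, and curvature bounded below, compactness is unnecessary and we determine the sharp threshold for $M$.

These results do not conflict with the convergence theorem of [18], which concerns first-order points.

The closest earlier observations that we know concern penalties on the gradient. Without constraints or bounds, the analogue of the filter problem is to minimize $f+(c/M)\|\nabla f\|^p$. Such penalties can turn maximizers into minimizers (see, e.g., [17]), and for $p=1$ and analytic $f$ this follows from the Łojasiewicz gradient inequality [12]. Squared gradient terms also underlie exact augmented Lagrangians [2]. In the filter problem, however, the residual contains the singular term $\mu X^{-1}e$, so $\mu$ appears on both sides of the constraint. Central neighborhoods of nonconvex programs have been studied for first-order convergence [3, 18, 19] and for boundedness of multipliers [6]. We know of no earlier study of their effect on local minimizers.

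Our main tool for $p=2$ is a flow derived from Huard's method of centers [10] with Renegar's weighting [16]. The relation between centers and barrier minimizers is classical [4]. What we add is a differential inequality for $\|\nabla_x\ell\|^2/\mu$ along this flow.

The threshold $p=2$ is also visible in algorithms. For $p<2$, monotone methods with short steps are captured by regular saddles from an open set. For $p=2$ we construct a monotone method that is not. Interior-point methods with second-order guarantees, such as [1, 7], use Hessians on barrier subproblems with fixed $\mu$. Ours uses no Hessian information and updates $\mu$ at each iteration. The final measure-theoretic step of its analysis follows [11, 15].

Section 2 defines the filter problem. Sections 3 and 4 treat the cases $p<2$ and $p\ge2$, and Section 5 presents the method.

## 2. Interior-point framework.

We consider the problem

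$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0, \tag{2.1}$$

where $f$ and $h=(h_1,\dots,h_m)$ are twice continuously differentiable on an open set containing $\mathbb R^n_+$. Its feasible set is $F$, and $F^\circ=\{x\in F:x>0\}$. Norms are Euclidean, $e$ is the vector of ones, $X=\operatorname{diag}(x)$, and $Z=\operatorname{diag}(z)$. For $w=(x,y,z)$ we set

$$\ell(w)=f(x)+h(x)^Ty-x^Tz,\qquad \mu=x^Tz/n .$$

**2.1. Filter entries and central neighborhood.** Fix $c>0$. The first filter entry of [18] and its two optimality entries are

$$\theta(w)=\|h(x)\|+\|Xz-\mu e\|,\qquad \theta_g=f(x)+c\mu,\qquad \tilde\theta_g=\theta_g+h(x)^Ty .$$

For $\gamma\in(0,1)$, $M>0$, and $p\ge1$, let

$$\mathcal N(\gamma,M,p)=\{w:\ (x,z)\ge0,\ \ Xz\ge\gamma\mu e,\ \ \|h(x)\|+\|\nabla_x\ell(w)\|^p\le M\mu\}.$$

Its points with $\mu>0$ form the neighborhood of [18]. Its points with $\mu=0$ are the KKT points of (2.1).

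A point with $\theta=0$ can be dominated in the filter only by another point with $\theta=0$. On such points the two optimality entries agree and depend only on $(x,\mu)$. This leads to the *filter problem*

$$\min\ f(x)+c\mu\quad\text{s.t.}\quad (x,\mu)\in\mathcal Q(M,p), \tag{2.2}$$

where $\mathcal Q(M,p)$ consists of the pairs $(x,\mu)$ arising from points $w\in\mathcal N(\gamma,M,p)$ with $\theta(w)=0$. This set does not depend on $\gamma$.

**2.2. Regularity.** The primal-dual matrix with Hessian block $H$ is

$$\mathrm{KKT}_H(w)=\begin{pmatrix}H&\nabla h(x)&-I\\ \nabla h(x)^T&0&0\\ Z&0&X\end{pmatrix}.$$

A KKT point $w^*$ is *regular* if this matrix is nonsingular at $w^*$ for $H=\nabla^2_{xx}\ell(w^*)$. Equivalently, strict complementarity holds, the active constraint gradients are linearly independent, and the form $\nabla_{xx}^2\ell(w^*)$ is nondegenerate on

$$\mathcal T=\{v:\ \nabla h(x^*)^Tv=0,\ \ v_i=0\text{ if }x_i^*=0\}.$$

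We call $w^*$ a *strict saddle* if the first two of these conditions hold and the form has a negative eigenvalue on $\mathcal T$.

We will invoke the Mangasarian–Fromovitz condition explicitly where it is needed.

ASSUMPTION 2.1. *At each $x\in F$, the matrix $\nabla h(x)$ has full column rank, and there is a vector $v$ with $\nabla h(x)^Tv=0$ and $v_i>0$ whenever $x_i=0$.*

It is standard that, under this assumption, local minimizers admit multipliers and $F^\circ$ is a $C^2$ manifold dense in $F$. The following bound is also standard.

LEMMA 2.1. *Let Assumption 2.1 hold and let $\mathcal C\subset\mathbb R^n_+$ be compact. There are $\delta,K>0$ such that, for all $x\in\mathcal C$ with $\|h(x)\|\le\delta$, all $y$, and all $z\ge0$,*

$$\|y\|+\|z\|\le K\big(\|\nabla h(x)y-z\|+x^Tz\big)\le K\big(\|\nabla f(x)\|+\|\nabla_x\ell(w)\|+n\mu\big).$$

*Proof.* If the first inequality failed for all $\delta$ and $K$, normalization and compactness would give $x\in F$ and $(y,z)\neq0$ with $\nabla h(x)y=z\ge0$ and $x^Tz=0$. Multiplying by the vector $v$ of Assumption 2.1 gives $z=0$. Hence $y=0$, a contradiction. The second inequality is the triangle inequality. □

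## 3. Exponents below two.

The next theorem holds on the whole neighborhood, including its infeasible points, and needs no constraint qualification.

THEOREM 3.1. *Let $w^*$ be a KKT point, $f^*=f(x^*)$, and $j$ the number of positive components of $z^*$. Assume one of the following.*

i) *$p=1$, and $f$ and $h$ are real analytic near $x^*$.*

ii) *$p<2$, $f$ is quadratic, and $h$ is affine.*

iii) *$p<2$, and for some $C>0$ and all $w$ near $w^*$,*

$$\|x-x^*\|\le C\big(\|\nabla_x\ell(w)\|+\|h(x)\|+\|\min\{x,z\}\|\big). \tag{3.1}$$

*Then, for all $\gamma$, $M$, and $\epsilon>0$, every $w\in\mathcal N(\gamma,M,p)$ sufficiently close to $w^*$ satisfies*

$$f(x)+h(x)^Ty\ \ge\ f^*+(\gamma j/2-\epsilon)\mu. \tag{3.2}$$

At a regular KKT point, (3.1) holds even with $\|w-w^*\|$ on the left, by the inverse function theorem.

*Proof.* Write $G(w)=f(x)+h(x)^Ty$. Suppose that $w^*$ is a limit of points of $\mathcal N(\gamma,M,p)$ that violate (3.2).

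1\. In case i), these points form a semianalytic set near $w^*$. The curve selection lemma [12] states that any point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. We thus have an analytic curve $w(t)$ with $w(0)=w^*$ that lies in $\mathcal N(\gamma,M,1)$ and violates (3.2) for $t>0$. Along it,

$$\dot G=\nabla_x\ell^T\dot x+h^T\dot y+z^T\dot x.$$

The first two terms are $O(\mu)$ because $p=1$. If $x_i^*>0$, then $z_i\le n\mu/x_i$, so $z_i\dot x_i=O(\mu)$ as well.

The function $\mu$, and each $x_i$ with $x_i^*=0$, is analytic, nonnegative, and zero at $t=0$. These functions are therefore nondecreasing for small $t$. It follows that

$$G(w(t))-f^*\ \ge\ \sum_{i:\,x_i^*=0}\int_0^tz_i\dot x_i\ -\ O(t\mu(t)),$$

and each integral is nonnegative. If $z_i^*>0$, the integral is at least $z_i(t)x_i(t)/2\ge\gamma\mu(t)/2$ for small $t$. Hence (3.2) holds for small $t>0$, a contradiction.

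2\. In cases ii) and iii), all KKT points near $w^*$ have the value $f^*$. In case iii) this follows from (3.1). In case ii), such a point satisfies

$$f(x)-f^*=\tfrac12(z+z^*)^T(x-x^*)=\tfrac12(x^Tz^*-z^Tx^*)=0,$$

because the positive components of $x^*$ and $z^*$ remain positive in $x$ and $z$.

We may therefore take a violating sequence $w\to w^*$ with $\mu>0$; we omit the sequence index. Along it,

$$\|\nabla_x\ell(w)\|=o(\sqrt\mu),\qquad \|h(x)\|=O(\mu),\qquad\|\min\{x,z\}\|\le\sqrt{n\mu}. \tag{3.3}$$

We claim that, along a subsequence, there are KKT points $\bar w\to w^*$ such that $u=x-\bar x=O(\sqrt\mu)$ and, for each $i$,

$$\text{either }\bar x_i=0\text{ throughout, or }\bar x_i/x_i\to1. \tag{3.4}$$

In case iii), take $\bar w=w^*$.

In case ii), we use Hoffman's bound, as in [13]. Pass to a subsequence on which each ratio $x_i/\sqrt\mu$ converges in $[0,\infty]$, and let $J$ be the set of indices with infinite limit. Then $z_i=o(\sqrt\mu)$ for $i\in J$, and $x_i=O(\sqrt\mu)$ for $i\notin J$. Consider the linear system

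$$\nabla_x\ell=0,\quad h=0,\quad (x,z)\ge0,\quad z_i=0\ \ (i\in J),\quad x_i=0\ \ (i\notin J).$$

It is solved by $w^*$, its solutions are KKT points, and its residual at $w$ is $O(\sqrt\mu)$. The distance to the solution set of a consistent linear system is at most a constant times the residual [9]. So there are solutions $\bar w$ with $\|w-\bar w\|=O(\sqrt\mu)$, and they satisfy (3.4).

3\. Apply the trapezoidal rule to $f+h^T\bar y$ on the segment from $\bar x$ to $x$. Using $\nabla h(x)^Tu=h(x)+O(\|u\|^2)$ and $y-\bar y\to0$, we obtain

$$G(w)-f^*=\tfrac12(\nabla_x\ell(w)+z+\bar z)^Tu+\tfrac12h(x)^T(y-\bar y)+o(\|u\|^2).$$

By (3.3), the right-hand side equals $\frac12\sum_i(z_i+\bar z_i)u_i+o(\mu)$.

If $\bar x_i/x_i\to1$, then $\bar z_i=0$ and $z_iu_i=o(\mu)$. If $\bar x_i=0$, then $(z_i+\bar z_i)u_i\ge\gamma\mu$. All indices with $z_i^*>0$ are of the second kind. Thus $G(w)-f^*\ge\gamma j\mu/2+o(\mu)$, a contradiction. □

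For $\eta\ge0$, let $\mathcal N_\eta$ be the part of $\mathcal N(\gamma,M,p)$ on which $\|h(x)\|\le\eta\mu$.

COROLLARY 3.2. *Under the hypotheses of Theorem 3.1, the following hold for all $c,M>0$.*

i) *The point $w^*$ is a local minimizer of $\tilde\theta_g$ on $\mathcal N(\gamma,M,p)$. If $\eta\|y^*\|<c$, it is a local minimizer of $\theta_g$ on $\mathcal N_\eta$.*

ii) *If $z^*\ne0$, then $w^*$ is a local minimizer on $\mathcal N_0$ of every function of $(f(x),\mu)$ that is nondecreasing in both arguments.*

iii) *If Assumption 2.1 holds and Theorem 3.1 applies to all multipliers of $x^*$, then $(x^*,0)$ is a local minimizer of (2.2).*

*Proof.* Assertions i) and ii) follow from (3.2) with $\epsilon$ small. For iii), suppose that points of $\mathcal Q(M,p)$ with $\theta_g<f^*$ converge to $(x^*,0)$. By Lemma 2.1, the associated points $w$ accumulate at a KKT point with primal part $x^*$. This contradicts i). □

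The next consequence does not depend on how the steps are computed. In particular, they may use directions of negative curvature.

COROLLARY 3.3. *Let $p<2$, let $w^*$ be a regular KKT point, and let $K\ge1$ and $\eta>0$ with $\eta\|y^*\|<c$. There is a neighborhood $U$ of $w^*$, with $U\cap\mathcal N_\eta$ having nonempty interior, such that a sequence $\{w_k\}\subset\mathcal N_\eta$ with $w_0\in U$ converges to $w^*$ provided that*

- *$\theta_g(w_k)$ is nonincreasing and $\liminf\mu_k=0$;*
- *$\|w_{k+1}-w^*\|\le K\|w_k-w^*\|$ whenever $\|w_k-w^*\|\le1/K$.*

*Proof.* Regularity and (3.2) give $\rho\le1/K$ and $C,C'>0$ such that

$$\|w-w^*\|^2\le C'\mu\le C(\theta_g(w)-f^*)\qquad\text{for }w\in\mathcal N_\eta,\ \|w-w^*\|\le\rho.$$

Choose $U$ within this ball so that $C(\theta_g-f^*)\le(\rho/K)^2$ on $U$. An iterate within distance $\rho$ of $w^*$ is then within distance $\rho/K$, so its successor is again within distance $\rho$. Since $\liminf\mu_k=0$, a subsequence converges to $w^*$. By monotonicity $\theta_g(w_k)\to f^*$, and hence $w_k\to w^*$.

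By the inverse function theorem and strict complementarity, the system $\nabla_x\ell=0$, $h=0$, $Xz=\mu e$ has solutions with $(x,z)>0$ that tend to $w^*$ as $\mu\downarrow0$. They are interior points of $\mathcal N_\eta$. □

REMARK 3.1. Case i) of Theorem 3.1 does not extend to any $p>1$. Take $n=1$, $m=0$, and $f(x)=-(x-1)^k$, with an integer $k$ such that $p(k-1)>k$. For small $t>0$, the pairs $(1+t,\,t^k/(2c))$ belong to $\mathcal Q(M,p)$ and have $\theta_g<f(1)$.

## 4. Exponents two and above.

Assumption 2.1 is in force throughout this section. For $\beta\in\mathbb R\cup\{\infty\}$, let

$$\mathcal U_\beta=\{(x,\mu)\in F^\circ\times(0,\infty):\ f(x)+c\mu<\beta\}.$$

We study two exactness properties.

- **(E1)** The local minimizers of (2.2) with value below $\beta$ are exactly the pairs $(x^*,0)$ in which $x^*$ is a local minimizer of (2.1) with $f(x^*)<\beta$.
- **(E2)** There is a strong deformation retraction of $\mathcal U_\beta$ onto $\mathcal U_\beta\cap\mathcal Q(M,p)$ along which $\theta_g$ never increases. For each real $\beta'\le\beta$, the projection of $\mathcal U_{\beta'}\cap\mathcal Q(M,p)$ to $\{x\in F^\circ:f(x)<\beta'\}$ is a homotopy equivalence.

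The first part of (E2) says that strictly feasible points can be restored to the neighborhood continuously and at no cost in the optimality entry. Define

$$\hat c=\max\{c,n/2\},\qquad \kappa=\frac{16\,\hat c\,(n+\hat c)}{8\hat c-n}.$$

Thus $\kappa=4n$ for $c\le n/2$, and $\kappa=32n/7$ for $c=n$. We will prove three results.

THEOREM 4.1. *Let $p\ge2$, let $\beta\in\mathbb R$, and let $\{x\in F:f(x)\le\beta\}$ be compact. Then (E1) holds for all sufficiently large $M$. If $p=2$, so does (E2).*

THEOREM 4.2. *Let $p=2$, let $h$ be affine, and let $L\ge0$ satisfy $v^T\nabla^2f(x)v\ge-L\|v\|^2$ whenever $x\in F$ and $\nabla h^Tv=0$. If $M>\kappa L$, then (E1) and (E2) hold with $\beta=\infty$.*

THEOREM 4.3. *Let $p=2$ and $m=0$. For all $n\ge1$, $c>0$, and $0<M<\kappa L$, there is a smooth $f$ with $\nabla^2f\succeq-LI$ such that (2.2) has a strict local minimizer $(\bar x,\bar\mu)$ with $\bar x>0$ and $\nabla f(\bar x)\ne0$.*

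No nondegeneracy of the KKT points is assumed in Theorems 4.1 and 4.2.

REMARK 4.1. Consider minimizing $-\sum_{i\le k}x_i^2$ subject to $x_i+x_{k+i}=1$ for $i\le k$ and $x\ge0$. This problem has $2^k$ KKT points and one local minimizer, and we may take $L=1$. For $p<2$ its filter problem has at least $2^k$ local minimizers, whatever $M$ is. For $p=2$ and $M>\kappa$ it has exactly one.

**4.1. Variation of the residual.** For $(x,\mu)\in F^\circ\times(0,\infty)$, set $z=\mu X^{-1}e$ and $D=\mu X^{-2}$. Let $y$ minimize $\|\nabla_x\ell(x,y,z)\|$, and put

$$r=\nabla f(x)+\nabla h(x)y-z,\qquad R=\|r\|^2/\mu .$$

These are $C^1$ functions of $(x,\mu)$, and $\nabla h^Tr=0$. The pair $(x,\mu)$ belongs to $\mathcal Q(M,p)$ if and only if $\|r\|^p\le M\mu$.

Let $\Lambda$ be the least nonnegative number such that $v^T\nabla^2_{xx}\ell\,v\ge-\Lambda\|v\|^2$ on the null space of $\nabla h^T$. Where $r\ne0$, define

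$$s=-\frac{r^Tz}{\|r\|^2},\qquad d=\frac{r^TDr}{\|r\|^2}.$$

Since $z^TD^{-1}z=n\mu$, the Cauchy–Schwarz inequality gives

$$d\ge Rs^2/n. \tag{4.1}$$

LEMMA 4.4. *Suppose that a curve in $F^\circ\times(0,\infty)$ has velocity $(\dot x,\dot\mu)=(-br,\tau\mu)$, with $b\ge0$, at a point where $r\neq0$. At that point,*

$$\dot\theta_g=\mu\big(c\tau-bR(1-s)\big),\qquad \frac{\mathrm d}{\mathrm dt}\log\frac{\|r\|^p}{\mu}\le pb(\Lambda-d)-\tau(1-ps).$$

*Proof.* The first formula follows from $r^T\nabla f=r^T(r+z)=\|r\|^2(1-s)$. For the second, note that

$$\dot r=(\nabla^2_{xx}\ell+D)\dot x+\nabla h\,\dot y-\tau z .$$

Since $\nabla h^Tr=0$, we get $r^T\dot r\le\|r\|^2\big(b(\Lambda-d)+\tau s\big)$, and the inequality follows. □

**4.2. A restoration flow.** On $F^\circ\times(0,\infty)$ consider the locally Lipschitz system

$$\dot x=-r,\qquad \dot\mu=\min\Big\{\frac{r^T\nabla f}{c},\ \frac{r^T\nabla f}{\hat c}\Big\}. \tag{4.2}$$

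Along its solutions $\dot\theta_g\le0$.

For $c\ge n/2$ the system has a simple interpretation. The entry $\theta_g$ keeps a constant value $\beta'$, so $\mu=(\beta'-f)/c$. Then $r/\mu$ is the gradient on $F^\circ$ of

$$-c\log(\beta'-f(x))-\sum_i\log x_i ,$$

which is the potential of the weighted method of centers [10, 16]. The optimality entry is thus the truncation level of that method, and (4.2) is a reparametrized gradient flow of its potential.

We analyze the flow under the condition that, for some $\epsilon>0$,

$$\Lambda\le(1/\kappa-\epsilon)R\qquad\text{at all points of }\mathcal U_\beta\text{ with }R\ge M. \tag{4.3}$$

LEMMA 4.5. *Assume (4.3). Every solution of (4.2) starting in $\mathcal U_\beta$ reaches $\{R\le M\}$. The first time $t_1\ge0$ at which it does so depends continuously on the starting point, and*

$$\int_0^{t_1}\sqrt{R}\,\mathrm dt\le\frac1{\epsilon\sqrt M}. \tag{4.4}$$

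*Proof.* 1. In (4.2) we have $b=1$, with $\tau=R(1-s)/\hat c$ if $s\le1$ and $\tau=R(1-s)/c$ if $s>1$. In both cases $\tau(1-2s)\ge R(1-s)(1-2s)/\hat c$. Lemma 4.4 and (4.1) give

$$\frac{\dot R}{R}\le2\Lambda-2d-\frac{R(1-s)(1-2s)}{\hat c}\le2\Lambda-2R\varphi(s), \tag{4.5}$$

where

$$\varphi(s)=\frac{s^2}{n}+\frac{(1-s)(\frac12-s)}{\hat c}.$$

This quadratic attains its minimum at

$$\bar s=\frac{3n}{4(n+\hat c)}\in(0,\tfrac12],\qquad\text{with}\qquad\varphi(\bar s)=\frac1\kappa. \tag{4.6}$$

By (4.3), therefore,

$$\dot R\le-2\epsilon R^2\qquad\text{as long as }R\ge M. \tag{4.7}$$

2\. Suppose that $R(0)>M$, and let $[0,t_1)$ be the maximal interval on which the solution exists and $R>M$. By (4.7), $R(t)\le\min\{R(0),1/(2\epsilon t)\}$ on this interval. Hence $t_1\le1/(2\epsilon M)$, and integration gives (4.4).

3\. We show that the solution stays in a compact subset of $F^\circ\times(0,\infty)$ on $[0,t_1)$. Since $(1-s)(1-2s)\ge-1/8$, the first inequality in (4.5) yields

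$$2d\le-\dot R/R+\big(2/\kappa+1/(8\hat c)\big)R(0).$$

As $R>M$, the function $d$ is integrable on $[0,t_1)$. By (4.1), $|\tau|\le(R+\sqrt{nRd})/c$, so $\tau=\dot\mu/\mu$ is integrable too. Thus $\mu$ is bounded above and away from zero.

It follows that $\|\dot x\|=\|r\|=\sqrt{R\mu}$ is bounded, so $x$ stays in a compact subset of $F$. Lemma 2.1 now bounds $z$, and $x_i=\mu/z_i$ is bounded away from zero.

The solution therefore extends beyond $t_1$, and $R(t_1)=M$. By (4.7), solutions cross $\{R=M\}$ transversally. This makes $t_1$, extended by zero on $\{R\le M\}$, continuous. □

LEMMA 4.6. *For $p=2$, condition (4.3) implies (E1) and (E2).*

*Proof.* 1. Following (4.2) for a fraction of the time $t_1$ defines the deformation retraction in (E2). It preserves each $\mathcal U_{\beta'}$ with $\beta'\le\beta$. The projection of $\mathcal U_{\beta'}$ onto $\{x\in F^\circ:f(x)<\beta'\}$ has intervals as fibers and has the continuous section $\mu=(\beta'-f(x))/(2c)$. It is thus a homotopy equivalence, and (E2) follows.

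2\. Let $(x,\mu)\in\mathcal U_\beta\cap\mathcal Q(M,2)$. Decrease $\mu$ slightly and apply the retraction. The result lies in $\mathcal Q(M,2)$, has a smaller value of $\theta_g$, and is close to $(x,\mu)$ by continuity. So (2.2) has no local minimizer with $\mu>0$ and value below $\beta$.

3\. If $x^*$ is a local minimizer of (2.1), then $(x^*,0)\in\mathcal Q(M,2)$. It is a local minimizer of (2.2) because $\theta_g\ge f$.

4\. Finally, let $w^*$ be a KKT point with $f^*=f(x^*)<\beta$, and suppose that $x^*$ is not a local minimizer of (2.1). There are $\rho,K>0$ such that

$$f(x)\ge\ell(x,y^*,z^*)\ge f^*-K\|x-x^*\|^2\qquad\text{for }x\in F,\ \|x-x^*\|\le\rho.$$

Since $F^\circ$ is dense in $F$, there are points $\xi\in F^\circ$ arbitrarily close to $x^*$ with $f(\xi)<f^*$. Start (4.2) at $(\xi,\mu_0)$, with $\mu_0>0$ so small that $\theta_g<f^*$.

As long as $\|x-x^*\|\le\rho$, we have $c\mu\le K\|x-x^*\|^2$, and hence

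$$\|\dot x\|=\sqrt{R\mu}\le\sqrt{KR/c}\;\|x-x^*\|.$$

Gronwall's inequality and (4.4) give, for $t\le t_1$,

$$\|x(t)-x^*\|\le\exp\Big(\frac1\epsilon\sqrt{\frac K{cM}}\Big)\|\xi-x^*\|.$$

In particular, the solution does not leave the ball if $\xi$ is close to $x^*$. As $\xi\to x^*$, the endpoints $(x(t_1),\mu(t_1))\in\mathcal Q(M,2)$ converge to $(x^*,0)$ and satisfy $\theta_g<f^*$. So $(x^*,0)$ is not a local minimizer of (2.2). □

**4.3. Proofs of the theorems.**

*Proof.* (of Theorem 4.2) Here $\Lambda\le L$, so (4.3) holds with $\beta=\infty$ and $\epsilon=1/\kappa-L/M$. □

*Proof.* (of Theorem 4.1) On $\mathcal U_\beta$, the point $x$ lies in a compact set and $\mu$ is bounded. Lemma 2.1 gives

$$\Lambda\le K(1+\sqrt R)\quad\text{on }\mathcal U_\beta, \tag{4.8}$$

with $K$ independent of $M$. Thus (4.3) holds with $\epsilon=1/(2\kappa)$ for all $M$ greater than or equal to some $M_0$. This settles $p=2$.

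Let $p>2$. Points of $\mathcal Q(M_0,2)$ with small $\mu$ belong to $\mathcal Q(M,p)$. Hence parts 3 and 4 of the preceding proof settle the points with $\mu=0$.

Suppose that $(x,\mu)\in\mathcal U_\beta$ is a local minimizer of (2.2). Then $\|r\|^p=M\mu$, since otherwise $\mu$ could be decreased. No curve through this point can have both derivatives in Lemma 4.4 negative. The choice $(b,\tau)=(0,-1)$ therefore shows that $s\le1/p$. The choice $(b,\tau)=(1,R(1-s)/(2c))$ then shows that

$$p\Lambda\ge R\Big(\frac{ps^2}{n}+\frac{(1-s)(1-ps)}{2c}\Big).$$

The expression in parentheses has a positive minimum over $s\le1/p$. By (4.8), $R$ is bounded independently of $M$. This is incompatible with $M=R^{p/2}\mu^{p/2-1}$ when $M$ is large. □

*Proof.* (of Theorem 4.3) With $\bar s$ from (4.6), set

$$\rho=\sqrt{M/n},\qquad \bar r=-\rho e,\qquad \bar x=\frac{e}{\bar s\rho},\qquad\bar\mu=1,\qquad L_0=M/\kappa<L.$$

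Let $\chi$ be smooth, compactly supported, and equal to one near the origin. For $A,\epsilon>0$ define

$$f(\bar x+u)=(1-\bar s)\bar r^Tu-\tfrac12L_0\|u\|^2+A\,\chi(u/\epsilon)\,(\bar r^Tu)\|u\|^2 .$$

At $(\bar x,1)$ we have $\nabla f\ne0$, $r=\bar r$, $R=M$, $s=\bar s$, and $D=(M\bar s^2/n)I$.

Put $\zeta=M(1-2\bar s)/c\ge0$ and $\Psi=R+\zeta\theta_g$. We may replace $c$ by $\hat c$ in the formula for $\zeta$, because $\bar s=1/2$ when $c\neq\hat c$. Hence, at $(\bar x,1)$,

$$\partial_\mu\Psi=M(2\bar s-1)+\zeta c=0,\qquad \nabla_x\Psi=2\big(M\varphi(\bar s)-L_0\big)\bar r=0.$$

Moreover, $\partial^2_{\mu\mu}\Psi=2\|\nabla f(\bar x)\|^2>0$ there. The only term of the second-order Taylor polynomial of $\Psi$ that depends on $A$ is

$$2A\big(M\|u\|^2+2(\bar r^Tu)^2\big).$$

For $A$ large, independently of $\epsilon$, the Hessian of $\Psi$ is therefore positive definite at $(\bar x,1)$.

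Every other nearby point with $R\le M$ then satisfies $\zeta\big(\theta_g-\theta_g(\bar x,1)\big)>0$. So $(\bar x,1)$ is a strict local minimizer of (2.2); if $\zeta=0$, it is even an isolated point of $\mathcal Q(M,2)$.

Finally, the last term of $f$ has a Hessian of norm $O(A\epsilon)$ on $\mathbb R^n$. Thus $\nabla^2f\succeq-LI$ for small $\epsilon$. □

## 5. A primal-dual method for the exponent two.

We now show that Corollary 3.3 fails for $p=2$. To remain in the neighborhood, the method of [18] asks $H$ to approximate the action of $\nabla^2_{xx}\ell$ on $\nabla_x\ell$. We take $H=\lambda I$ instead, and allow the target complementarity $\nu$ to exceed $\mu$. The steps solve

$$\mathrm{KKT}_{\lambda I}(w)\,\Delta w=-\big(\nabla_x\ell(w),\ h(x),\ Xz-\nu e\big). \tag{5.1}$$

The idea of choosing the target from a preliminary solve with $\nu=0$ is Mehrotra's [14], although our formula differs from his.

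ALGORITHM 5.1. Choose $\lambda>0$, $\alpha\in(0,1)$, and $w_0$. Set $N=17n/\gamma$ and $B=c+N$. For $k=0,1,\dots$:

1. Solve (5.1) at $w_k$ with $\nu=0$, and let $u^0_k$ be the $x$-component of the solution.
2. Solve (5.1) at $w_k$ with $\nu=(c\mu_k+\lambda\|u_k^0\|^2)/(2B)$, obtaining $\Delta w_k$.
3. Set $w_{k+1}=w_k+\alpha\Delta w_k$.

ASSUMPTION 5.1. *Assumption 2.1 holds, and $F_\delta=\{x\ge0:\|h(x)\|\le\delta\}$ is bounded for some $\delta>0$.*

We decrease $\delta$ so that the bound of Lemma 2.1 holds on $F_\delta$. For a real number $\beta>\min_Ff$ and $\eta>0$, let $\mathcal V$ be the set of points with

$$(x,z)>0,\quad Xz\ge\gamma\mu e,\quad\|h(x)\|\le\min\{\delta,\eta\mu\},\quad\|\nabla_x\ell(w)\|^2\le64B\lambda\mu,\quad\theta_g\le\beta .$$

Then $\mathcal V\subset\mathcal N(\gamma,64B\lambda+\eta,2)$. For any $(x,\mu)\in\mathcal U_\beta$, the point $(x,0,\mu X^{-1}e)$ is interior to $\mathcal V$ once $\lambda$ is large.

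THEOREM 5.1. *Let Assumption 5.1 hold, and fix $c$, $\gamma$, and $\beta$. Choose $\lambda$ sufficiently large, then $\eta>0$ sufficiently small, and then $\bar\alpha>0$ sufficiently small.*

i) *For $0<\alpha\le\bar\alpha$ and $w_0\in\mathcal V$, the iterates are well defined, remain in $\mathcal V$, and satisfy*

$$\theta_g(w_{k+1})\le\theta_g(w_k)-\tfrac14\alpha c\mu_k,\qquad\lim_{k\to\infty}\ \theta(w_k)+\|\nabla_x\ell(w_k)\|+\mu_k=0 .$$

ii) *For almost every such $\alpha$, the points $w_0\in\mathcal V$ from which the iterates converge to a strict saddle form a null set.*

iii) *If all KKT points are regular, then for these $\alpha$ and almost every $w_0\in\mathcal V$, the sequence $x_k$ converges to a local minimizer of (2.1).*

*Proof.* 1. *Choice of $\lambda$.* Let $\mathcal C=\{x\ge0:\operatorname{dist}(x,F_\delta)\le1\}$ and $\bar\mu=(\beta-\min_{\mathcal C}f)/c$. On $\mathcal V$ we have $\mu\le\bar\mu$. Lemma 2.1 gives $\|y\|+\|z\|\le K(1+\sqrt\lambda)$ on $\mathcal V$, with $K$ independent of $\lambda$ and $\eta$. Fix $\lambda$ so large that

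$$\|\nabla_{xx}^2\ell(x',y,z)\|\le\lambda/2\qquad\text{for all }x'\in\mathcal C,\ w\in\mathcal V. \tag{5.2}$$

Below, $C$ denotes constants independent of $\eta,\alpha\in(0,1)$ and of $w\in\mathcal V$. For $D=X^{-1}Z$ we have $D_{ii}\le z_i^2/(\gamma\mu)$, and so $\|\lambda I+D\|\le C/\mu$. The system (5.1) is nonsingular because $\nabla h$ has full column rank on $F_\delta$.

2\. *Size of the step.* Let $0\le\nu\le34\mu$, and write

$$u=\Delta x,\qquad a=\lambda\|u\|^2,\qquad b=u^TDu,\qquad q=(XZ)^{-1/2}(\nu e-Xz).$$

Then $\|q\|^2\le C\mu$, $\Delta z=D^{1/2}q-Du$, and

$$(\lambda I+D)u+\nabla h\,\Delta y=-\nabla_x\ell+D^{1/2}q,\qquad\nabla h^Tu=-h. \tag{5.3}$$

Multiplying by $u^T$ and applying Young's inequality, we find

$$a+b\le64B\mu+\|q\|^2+2\eta\mu\|\Delta y\|. \tag{5.4}$$

Also, (5.3) and Lemma 2.1 with $z=0$ give $\|\Delta y\|\le C(1+\sqrt{(a+b)/\mu})$. Together these inequalities imply

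$$a+b\le C\mu,\qquad\|\Delta y\|\le C,\qquad\sum_i|u_i\Delta z_i|\le\sqrt b\,(\|q\|+\sqrt b)\le C\mu. \tag{5.5}$$

For $\nu=0$ we have $\|q\|^2=n\mu$. By (5.4), $a_0=\lambda\|u^0\|^2\le66B\mu$ if $\eta$ is small. The target of step 2 of the algorithm thus satisfies

$$c\mu/(2B)\le\nu\le34\mu. \tag{5.6}$$

From now on, $\nu$ is this target.

3\. *Descent.* For every vector $v$,

$$\nu e^TX^{-1}v\le v^TDv+\frac{n\nu^2}{4\gamma\mu}\le v^TDv+\frac{N\nu}2. \tag{5.7}$$

For $v=u-u^0$, subtracting the two systems (5.3) gives $\lambda\|v\|^2+v^TDv=\nu e^TX^{-1}v$. Hence $\lambda\|v\|^2\le N\nu/2$. Since $a_0\le2B\nu$, it follows that

$$\tfrac12(a_0-N\nu)\le a\le2a_0+N\nu\le5B\nu. \tag{5.8}$$

By (5.3), (5.5), (5.7), and (5.8),

$$\nabla f^Tu=-a-b+\nu e^TX^{-1}u+h^T(y+\Delta y)\le-\tfrac12a_0+N\nu+C\eta\mu .$$

The definition of $\nu$ now gives

$$\nabla f^Tu+c(\nu-\mu)\le-\tfrac12c\mu+C\eta\mu. \tag{5.9}$$

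Fix $\eta$ so small that, in addition, the right-hand side is at most $-c\mu/3$ and $\eta\bar\mu\le\delta$.

4\. *Invariance of $\mathcal V$.* Let $w^+=w+\alpha\Delta w$. We have

$$x_i^+z_i^+=(1-\alpha)x_iz_i+\alpha\nu+\alpha^2u_i\Delta z_i .$$

By (5.5) and (5.6), for all sufficiently small $\alpha$, uniformly on $\mathcal V$,

$$X^+z^+\ge\gamma\mu^+e,\qquad \mu^+\ge(1-\alpha)\mu+\tfrac12\alpha\nu .$$

The products stay positive along the whole step, so $(x^+,z^+)>0$. For small $\alpha$, the segment from $x$ to $x^+$ lies in $\mathcal C$. Taylor expansion, (5.5), (5.6), and (5.9) then give, for small $\alpha$,

$$\theta_g(w^+)\le\theta_g(w)-\tfrac14\alpha c\mu,\qquad\|h(x^+)\|\le(1-\alpha)\eta\mu+C\alpha^2\mu\le\eta\mu^+ .$$

In particular, $\mu^+\le\bar\mu$ and $\|h(x^+)\|\le\delta$.

The first block of (5.1) yields

$$\nabla_x\ell(w^+)=(1-\alpha)\nabla_x\ell(w)-\alpha\lambda u+\big[\nabla_x\ell(x^+,y,z)-\nabla_x\ell(w)\big]+\alpha\big[\nabla h(x^+)-\nabla h(x)\big]\Delta y .$$

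By (5.2) and (5.5), the last three terms have total norm at most $2\alpha\lambda\|u\|$ for small $\alpha$. Convexity of the squared norm and (5.8) give

$$\|\nabla_x\ell(w^+)\|^2\le(1-\alpha)64B\lambda\mu+4\alpha\lambda a\le64B\lambda\mu^+ .$$

Thus $w^+\in\mathcal V$. Since $\theta_g$ is bounded below on $\mathcal V$, we obtain $\mu_k\to0$, and i) follows.

5\. *Instability of strict saddles.* The iteration map is

$$T_\alpha(w)=w-\alpha\,\mathrm{KKT}_{\lambda I}(w)^{-1}\Phi(w),\qquad \Phi=(\nabla_x\ell,\ h,\ Xz-\nu(w)e).$$

It is $C^1$ on the open set where the matrix is nonsingular. This set contains $\mathcal V$ and every strict saddle $w^*$. At $w^*$ we have $\Phi=0$ and $u^0=0$, so the derivative of $\nu$ is a multiple of that of $\mu$.

Let $v\in\mathcal T$ be an eigenvector, with eigenvalue $\omega<0$, of the restriction of the form $\nabla_{xx}^2\ell(w^*)$ to $\mathcal T$. Then $(\nabla^2_{xx}\ell(w^*)-\omega I)v\in\mathcal T^\perp$. So there are $v_y$ and $v_z$, with $X^*v_z=0$, such that

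$$(\nabla^2_{xx}\ell(w^*)-\omega I)v=(\omega/\lambda-1)(\nabla h(x^*)v_y-v_z).$$

For $\hat v=(v,v_y,v_z)$ this gives

$$\Phi'(w^*)\hat v=(\omega/\lambda)\,\mathrm{KKT}_{\lambda I}(w^*)\hat v,$$

the last two blocks being zero on both sides. Hence $T_\alpha'(w^*)$ has the eigenvalue $1-\alpha\omega/\lambda>1$.

6\. *Avoidance.* We follow [11, 15]. Suppose that the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose orbits stay in it form a null set ([8, Theorem 5.1], in the form given in [15, Theorem 5]). Countably many such neighborhoods cover the strict saddles.

For fixed $w$, the function $\det T_\alpha'(w)$ is a polynomial in $\alpha$ with value one at $\alpha=0$. By Fubini's theorem, for almost every $\alpha$ it is nonzero for almost every $w$. For these $\alpha$, the inverse function theorem shows that preimages of null sets under $T_\alpha$ are null. The starting points in ii) lie in a countable union of iterated preimages of null sets, which proves ii).

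7\. *Regular problems.* The iterates are bounded and their limit points are KKT points. If all KKT points are regular, the limit points are finite in number and have distinct primal parts. By (5.5), $x_{k+1}-x_k\to0$, so $w_k$ converges. A regular KKT point that is not a strict saddle satisfies the second-order sufficient conditions. Assertion iii) therefore follows from ii). □

REMARK 5.1. Let $w^*$ be a regular strict saddle with $f(x^*)<\beta$, and take $\eta\|y^*\|<c$. Since $T_\alpha$ is $C^1$ and fixes $w^*$, the sequences of Theorem 5.1 satisfy all hypotheses of Corollary 3.3 except $p<2$. The set $\mathcal V$ has interior points arbitrarily close to $w^*$. Yet, for almost every $\alpha$, almost none of them leads to $w^*$.

Algorithm 5.1 serves to establish this contrast. It needs a nearly feasible starting point, and its parameters depend on constants of the problem. We make no claim about its practical efficiency.
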